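Claude

*Autonomous unpublished manuscript*

UDC 519.3

MATHEMATICS

# POLYAK'S METHOD WITH OBLIQUE STEPS

**Abstract.** In Polyak's method in Hilbert space, the supporting vector is replaced by its image under a fixed bounded coercive operator with numerical range in a sector of half-angle $\theta\in(0,\pi/2)$. For a convex Lipschitz functional with bounded level sets and a suitable constant step, the best of $N$ iterates has error $O(N^{-(1/2-\theta/\pi)})$. When the operator is the rotation through $\theta$ of an infinite-dimensional space, this exponent is exact. For that operator the steps $n^{-p}$, $0<p\le1$, minimize every convex Lipschitz functional if and only if $p>2\theta/\pi$, and no prescribed bounded sequence of steps minimizes every quasiconvex Lipschitz functional.

---

The subgradient method of Shor ⁽¹⁾ was extended by Polyak ⁽²⁾ to quasiconvex problems with constraints in Hilbert space. Its efficiency is now well understood: on convex Lipschitz problems the error after $N$ steps is of order $N^{-1/2}$, and this cannot be improved ⁽³⁻⁶⁾. The standard proofs use the distance to a solution, and they rely on the step being exactly orthogonal to a supporting hyperplane. Finding the orthogonal direction may itself be laborious. In the last example of ⁽²⁾ it takes a Poisson solve at every step, and an approximate solver, such as a Gauss–Seidel sweep, is usually a nonsymmetric operator.

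This note asks what becomes of the method when the normal is multiplied by a fixed nonsymmetric operator. The question seems not to have been studied. The distance to a solution may now grow even under infinitesimal steps. We show that in infinite dimension an arbitrarily small obliquity can destroy the theorem of ⁽²⁾. Convergence survives for convex Lipschitz functionals, with a step condition and a rate determined by the angle.

We minimize $f(x)$ on a set $Q$ of a real Hilbert space $E$, where either $Q=E$ or $Q=\{x:g(x)\le0\}$. Put $f^*=\inf_Qf$. Let $A$ be a bounded linear operator with $(Au,u)\ge a_0\|u\|^2$, $a_0>0$. The method is

$$x^{n+1}=x^n-\lambda_n\,Ac^n/\|Ac^n\|,\qquad\lambda_n>0.\tag{1}$$

Here $c^n$ is an outward normal at $x^n$ to $\{f\le f(x^n)\}$ if $x^n\in Q$, and to $\{g\le g(x^n)\}$ otherwise. For convex functionals we take $c^n$ to be a subgradient. If an iterate solves the problem, the process stops and counts as convergent.

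Theorem 1 of ⁽²⁾ concerns $A=I$, continuous quasiconvex $f,g$, and $Q$ with interior points. It states that the rule

$$\lambda_n\to0,\qquad\sum\lambda_n=\infty\tag{2}$$

yields a subsequence in $Q$ along which $f\to f^*$. A symmetric $A$ only changes the scalar product.

Put $B=A^{-1}$ and $b(u,v)=(Bu,v)$, and extend $b$ sesquilinearly to the complexification of $E$. Throughout,

$$0<\theta<\pi/2,\qquad\beta=2\theta/\pi.$$

We say that $A$ *has angle at most* $\theta$ if $|\arg b(\xi,\xi)|\le\theta$ for all complex $\xi\ne0$. This holds for some $\theta$. We say that $A$ *contains the rotation through* $\theta$ if some closed infinite-dimensional subspace $V$ can be made a complex Hilbert space, with scalar product $[\cdot,\cdot]$, so that $b(u,v)=\operatorname{Re}(e^{i\theta}[u,v])$ on $V$. The *rotation* itself, $A=e^{-i\theta}I$ in an infinite-dimensional complex space regarded as real, has both properties. The constants $C,C_1,C_2$ depend only on $\theta$, $\|A\|$ and $a_0$.

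**Theorem 1.** *Let $A$ have angle at most $\theta$, let $Q=E$, and let $f$ be convex and Lipschitz. If*

$$\sum\lambda_n=\infty,\qquad\sum\lambda_n^{\pi/(2\theta)}<\infty,\tag{3}$$

*then $\liminf f(x^n)=f^*$ in the method (1), for every $x^0$.*

The following estimate replaces the usual distance inequality.

**Lemma 1.** *Let $A$ have angle at most $\theta$, and let $f$ be convex on a convex set $Q$ containing $y,z^0,\dots,z^N$. Suppose that for $n<N$ we have $z^{n+1}=z^n-h_nAd^n$ with $h_n>0$, and that*

$$f(x)-f(z^n)-(d^n,x-z^n)\ \begin{cases}\ge-e_n&\text{for all }x\in Q,\\ \le e_n&\text{for }x=z^{n+1}.\end{cases}\tag{4}$$

*If $\delta=f(z^0)-f(y)>0$ and $\|z^0-y\|\le R$, then, with $\gamma=(1-\beta)/3$,*

$$\min_{n\le N}f(z^n)-f(y)\le C\delta\Big(1+\frac{\delta}{R^2}\sum_{n<N}h_n\Big)^{-\gamma}+C\Big(\sum_{n<N}e_n^{1/\beta}\Big)^{\beta}.\tag{5}$$

**Proof.** Define kernels, vanishing for $u\le0$, by

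$$K(u)=u^{-\beta}e^{-u},\qquad k(u)=K(u)+\gamma\int_0^uK.$$

Then $k(\infty)>0$, and $w=-k'=(\beta/u+1-\gamma)K$ satisfies $0<w(u)\le u^{-1-\beta}$. The Laplace transform of $k$ is

$$\hat k(z)=\Gamma(1-\beta)(z+1)^{\beta-1}(z+\gamma)/z.$$

Put $a=(1-\gamma)/2$, so that $a(a+\gamma)\ge2/9$. For $z=a+i\omega$, $\omega>0$, we have

$$0<\arg(z+1)\le\frac\pi2-\frac1{1+\omega},\qquad 0<\arg\frac z{z+\gamma}\le\frac{\gamma\omega}{a(a+\gamma)+\omega^2}\le\frac{1-\beta}{1+\omega}.$$

Hence $|\arg\hat k|\le(1-\beta)\pi/2=\pi/2-\theta$ on the line $\operatorname{Re}z=a$. Since $|\arg b(\xi,\xi)|\le\theta$, Plancherel's theorem gives

$$\int e^{-2ar}\,b\big(v(r),(k*v)(r)\big)\,dr\ge0\tag{6}$$

for every bounded, piecewise continuous $v:\mathbb R\to E$ with compact support.

We may assume that $y=0$, $f(y)=0$ and all $f(z^n)>0$. Put $t_0=R^2/\delta$ and $t_{n+1}=t_n+h_n$. Let $x$ and $\varphi$ be the piecewise affine functions of $t\le t_N$ that vanish for $t\le t_0/2$ and take the values $z^n$ and $f(z^n)$ at $t_n$. By convexity, $\varphi\ge f(x)$. From now on we regard them as functions of $r=\ln(t/t_0)$, and primes denote derivatives in $r$.

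Fix $r$ with $t_n<t<t_{n+1}$, and put $\mu=t/(t-t_n)\ge1$. The function

$$G(s)=\varphi(s)-f(z^n)-(d^n,x(s)-z^n)$$

is everywhere at least $-e_n$. On the $n$-th piece it is affine in $t$, starts at zero, and has modulus at most $e_n$. Therefore

$$G(r)-G(r-u)\le2e_n\min(1,\mu u),\qquad u>0.$$

Indeed, if $r-u$ lies in the same piece, the difference is at most $e_nt(1-e^{-u})/h_n$. If it does not, then $\mu u\ge1$. Next,

$$(k*\varphi')(r)=k(\infty)\varphi(r)+\int_0^\infty w(u)\,[\varphi(r)-\varphi(r-u)]\,du,$$

and the same identity holds for $x$. We integrate the bound on $G$ against $w$, and use its limit as $u\to\infty$ for the first term. This gives

$$k*\varphi'\le(d^n,k*x')+Ce_n\mu^\beta.$$

Here $d^n=-Bx'/t$ and $k*\varphi'=(K*\varphi)'+\gamma K*\varphi$. Consequently

$$\big(e^{\gamma r}K*\varphi\big)'\le-t_0^{-1}e^{-2ar}b(x',k*x')+Ce_ne^{\gamma r}\mu^\beta.$$

Integrate over $[0,\rho]$, where $\rho=\ln(t_N/t_0)$. Apply (6) with $v=x'$ on $[-\ln2,\rho]$ and $v=0$ elsewhere. It shows that the first term on the right contributes at most

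$$t_0^{-1}\int_{-\ln2}^0e^{-2ar}b(x',k*x')\,dr\le CR^2/t_0=C\delta.$$

For the second term use $t-t_n\ge t^{2/3}(t^{1/3}-t_n^{1/3})$, which gives

$$\int_{t_n}^{t_{n+1}}t^{\gamma-1}\mu^\beta\,dt\le\frac3{1-\beta}\big(t_{n+1}^{1/3}-t_n^{1/3}\big)^{1-\beta}.$$

By Hölder's inequality its total contribution is at most $Ce^{\gamma\rho}(\sum e_n^{1/\beta})^\beta$. Since $(K*\varphi)(0)\le C\delta$, the number $(K*\varphi)(\rho)$ is bounded by the right side of (5).

If $\rho\ge1$, this number is at least $\min f(z^n)\int_0^1K$, and (5) follows. If $\rho<1$, then (5) follows from $f(z^0)=\delta$. ∎

**Proof of Theorem 1.** Let $L$ be the Lipschitz constant. The method satisfies (4) with

$$d^n=c^n,\qquad h_n=\lambda_n/\|Ac^n\|\ge\lambda_n/(\|A\|L),\qquad e_n=2L\lambda_n.\tag{7}$$

Start Lemma 1 at $x^m$ and let $N\to\infty$. For every $y$ we obtain

$$\inf_{n\ge m}f(x^n)\le f(y)+CL\Big(\sum_{n\ge m}\lambda_n^{1/\beta}\Big)^\beta.$$

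The last term tends to zero as $m\to\infty$. ∎

Under a boundedness assumption the original rule (2) suffices, and a rate can be given.

**Theorem 2.** *Let $A$ have angle at most $\theta$, and let $f$ be convex with Lipschitz constant $L$. Assume one of the following:*

*a) $Q=E$, and $\{f\le f(x^0)\}$ has diameter at most $R$;*

*b) $g$ is convex with Lipschitz constant $L_g$, $g(\tilde x)<0$ for some $\tilde x$, $Q$ has diameter at most $R$, and $\lambda_n$ is nonincreasing.*

*Then the method (1), (2) has a subsequence in $Q$ along which $f\to f^*$. If instead $\lambda_n\equiv RN^{-(1/2+\theta/\pi)}$ and $x^0\in Q$, then*

$$\min_{n\le N,\ x^n\in Q}f(x^n)-f^*\le C'LR\,N^{-(1/2-\theta/\pi)}.\tag{8}$$

*Here $C'$ depends only on $\theta,\|A\|,a_0$ and, in case b), on $\kappa=L_gR/|g(\tilde x)|$.*

**Proof.** We first derive a halving rule. Suppose that in Lemma 1 we have $h_n\ge\lambda_n/M$, $e_n\le M\lambda_n$, $\lambda_n\le\lambda$, and

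$$C_1(\lambda/R)^{(1-\beta)/(1+\beta)}\le\delta/(MR)\le1.\tag{9}$$

Let $C_1,C_2\ge1$, and stop when $\Lambda=\sum\lambda_n$ first reaches $C_2MR^2/\delta$. By (9), $\lambda\le R\le MR^2/\delta$, so that

$$\Lambda\le2C_2MR^2/\delta.\tag{10}$$

The right side of (5) is then at most

$$CC_2^{-\gamma}\delta+CM\lambda^{1-\beta}\Lambda^\beta\le C\big[C_2^{-\gamma}+(2C_2)^\beta C_1^{-1-\beta}\big]\delta.$$

Fix $C_2$, and then $C_1$, so that this is at most $\delta/2$. Thus, under (9), the excess over $f(y)$ is halved within the length (10).

a) Let $y$ be a minimizer. By (7) we can take $M=L\max(2,\|A\|)$. Fix $\varepsilon>0$. By convexity and boundedness of the level set, there is $\varrho$ such that $\|x-y\|\le\varrho(f(x)-f^*)$ whenever $f(x)-f^*\ge\varepsilon$. Start at an iterate $x^m$ with error $\delta\ge\varepsilon$, and use $\varrho\delta$ in place of $R$. Condition (9) holds for all large $m$, uniformly in $\delta\ge\varepsilon$. Finitely many halvings therefore give an error below $\varepsilon$. This proves the first assertion.

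For the constant step $\lambda=RN^{-(1+\beta)/2}$, put $\varepsilon=\max(C_1,4C_2)MRN^{-(1-\beta)/2}$ and halve repeatedly, starting from $x^0$. Each halving starts in $\{f\le f(x^0)\}$, so (9) holds while $\delta>\varepsilon$. By (10), the total number of steps is at most $4C_2MR^2/(\varepsilon\lambda)\le N$. This proves (8).

b) We first bound the excursions from $Q$. Let $\ell\ge\max(1,\kappa)$, and suppose that $x^n\in Q$, $x^{n+1}\notin Q$ and $\ell\lambda_n\le R$. For $y=x^n+(\ell\lambda_n/R)(\tilde x-x^n)$ we have

$$0<g(x^{n+1})\le L_g\lambda_n\le\ell L_g\lambda_n/\kappa\le-g(y),\qquad\|x^{n+1}-y\|\le2\ell\lambda_n.$$

Apply the halving rule to $g$ on $E$, starting at $x^{n+1}$, with radius $2\ell\lambda_n$ and $\lambda=\lambda_n$. The middle term of (9) lies between $1/(C\kappa)$ and $1$, and the left term tends to zero as $\ell\to\infty$. Fix $\ell$ so that (9) holds. Halving $g-g(y)$ makes $g\le0$. By (10), the next iterate $x^{n'}$ in $Q$ therefore satisfies

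$$\sum_{n\le i<n'}\lambda_i\le\ell'\lambda_n,$$

where $\ell'\ge1$, like $\ell$, depends only on $\theta,\|A\|,a_0,\kappa$.

Merge these steps into one:

$$x^{n'}=x^n-h_nAd,\qquad d=c^n+h_n^{-1}\sum_{n<i<n'}h_ic^i.$$

For $x\in Q$ and $n<i<n'$ we have $(c^i,x-x^i)\le0$ and $\|h_ic^i\|\le\|B\|\lambda_i$. Hence $(d-c^n,x-x^n)\le\|B\|(\ell'\lambda_n)^2/h_n$. The quantity $-(d,x^{n'}-x^n)=b(x^{n'}-x^n,x^{n'}-x^n)/h_n$ has the same bound. Thus the merged step satisfies (4) on $Q$ with

$$e_n=(\ell'+\|A\|\|B\|\ell'^2)L\lambda_n.$$

So the iterates lying in $Q$ obey the halving rule for $f$, with $M$ a fixed multiple of $L$.

The level sets of $g$ are bounded. Under (2), part a) applied to $g$ therefore shows that infinitely many iterates lie in $Q$. By the bound on excursions, their $\lambda_n$ have infinite sum. Repeated halving with radius $R$ gives the first assertion.

For a constant step $\lambda\le R/\ell$, a merged step contains at most $\ell'$ original ones, and we repeat the count in a) with $4C_2\ell'$ in place of $4C_2$. If $\lambda>R/\ell$, then $N$ is bounded, and (8) follows from $f(x^0)-f^*\le LR$. ∎

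We now show that the losses relative to the symmetric case are unavoidable. In the next three theorems $Q=E$.

**Theorem 3.** *Let $A$ contain the rotation through some $\theta>0$. For every bounded sequence $\lambda_n>0$ there are a point $x^0$ and a quasiconvex Lipschitz functional $f$ with bounded level sets such that $\inf f(x^n)>f^*$ in the method (1). The functional is affine near each $x^n$.*

All three constructions use the following fact.

**Lemma 2.** *Let $A$ contain the rotation through $\theta$. Let $W(s,t)$ be a continuous real kernel on a subset of the line, such that all finite sums $\sum W(s_j,s_l)\xi_j\bar\xi_l$ lie in the closed sector $|\arg z|\le\theta$. Then there is a continuous function $X$ with values in $V$ such that $b(X(s),X(t))=W(s,t)$.*

**Proof.** Let $W_+$ and $W_-$ be the symmetric and antisymmetric parts of $W$. By the sector condition, the Hermitian kernel $W_+/\cos\theta-iW_-/\sin\theta$ is positive semidefinite. It is therefore the Gram kernel $[X(s),X(t)]$ of a continuous function in a separable complex Hilbert space, which we embed in $V$. Multiplying by $e^{i\theta}$ and taking real parts gives $W$. ∎

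The hypothesis holds for $W(s,t)=F(t-s)$ if $F(\tau)=\int e^{i\omega\tau}m(\omega)\,d\omega$ is real, $m$ is integrable and $|\arg m|\le\theta$. It is preserved on multiplying $W$ by $e^{H(s+t)}$ with $H$ real.

Given points with $\|x^n-x^{n+1}\|=\lambda_n$, put $c^n=B(x^n-x^{n+1})/\|B(x^n-x^{n+1})\|$. If a quasiconvex $f$ is affine with gradient $c^n$ near each $x^n$, these points form the unique trajectory of (1) from $x^0$.

**Proof of Theorem 3.** Apply Lemma 2 to $W(s,t)=F(t-s)$, where

$$F(\tau)=\int_0^\infty e^{-\omega}\cos(\omega\tau-\theta)\,d\omega=\frac{\cos\theta+\tau\sin\theta}{1+\tau^2}.$$

Differentiation shows that $F'<\sin\theta$ on $(0,\infty)$, and that $F'\ge\sin\theta$ on some interval $[-\eta^*,0]$. The curve $X$ is bounded, and $\|X(s+\eta)-X(s)\|\asymp\eta$ uniformly for $0<\eta\le\eta^*$.

Take $\sigma$ large. By continuity we can choose $s_{n+1}=s_n+\eta_n$, $0<\eta_n\le\eta^*$, so that the points $x^n=\sigma X(s_n)$ have the prescribed step lengths. With $\tau=s_m-s_n$,

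$$b(x^n-x^{n+1},x^m)=\sigma^2[F(\tau)-F(\tau-\eta_n)].$$

At $\tau=0$ the bracket is at least $\eta_n\sin\theta$. For $\tau\ge\eta_n$ it is less than $\eta_n\sin\theta$, and it tends to zero as $\tau\to\infty$. Hence there are $\varepsilon>0$ and $\varepsilon_n>0$ such that

$$(c^n,x^n)\ge2\varepsilon,\qquad(c^n,x^m-x^n)\le-\varepsilon_n\quad(m>n).$$

Choose numbers $\alpha_0'>\alpha_0>\alpha_1'>\alpha_1>\dots>\varepsilon$ with $\alpha_n<\varepsilon+\min(\varepsilon,\varepsilon_n)$, and put

$$f(x)=\max\Big\{\|x\|-\sup_n\|x^n\|,\ \ \sup_n\min\big[\alpha_n',\ \alpha_n+(c^n,x-x^n)\big]\Big\}.$$

This is a supremum of quasiconvex functionals with Lipschitz constant 1, and its level sets are bounded. At $x^m$, the terms with $n<m$ are less than $\varepsilon$, and those with $n>m$ are at most $\alpha'_{m+1}<\alpha_m$. So $f(x)=\alpha_m+(c^m,x-x^m)$ near $x^m$. Thus $f(x^m)>\varepsilon$ for all $m$, whereas $f(0)\le0$. ∎

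**Theorem 4.** *Let $A$ contain the rotation through $\theta$. Let $\lambda_n$ be nonincreasing, with $\inf_n(n+1)^{2\theta/\pi}\lambda_n>0$. Then there are a point $x^0$ and a convex Lipschitz functional $f$, attaining its minimum, such that $f(x^n)=f(x^0)>f^*$ for all $n$ in the method (1). The functional is affine near each $x^n$.*

**Proof.** Put $H=(1+\beta)/2$ and $q=1-H$. Let $\psi(\tau)=2^{1+\beta}\tau^\beta e^{-2\tau}/\Gamma(1+\beta)$ for $\tau>0$, and $\psi(\tau)=0$ otherwise. Put

$$\Psi(\tau)=\int_\tau^\infty\psi,\qquad F(\tau)=e^\tau\Psi(\tau).$$

The Fourier transform of $F$ is $2^{1+\beta}(1-i\omega)^{-1}(1+i\omega)^{-1-\beta}$, whose argument is $-\beta\arctan\omega$. So Lemma 2 applies to $W(s,t)=e^{H(s+t)}F(t-s)$.

Let $v=X(s)-X(s+\eta)$, $0<\eta\le1$. Direct substitution gives $b(v,X(s))=e^{2Hs}(1-e^{-q\eta})$ and

$$\frac{b(v,X(s+\tau))}{b(v,X(s))}=e^{(1+H)\tau}\Big[\Psi(\tau)-\frac1{e^{q\eta}-1}\int_{\tau-\eta}^\tau\psi\Big].$$

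For $\tau\le0$ the bracket equals 1. Let $\tau\ge\eta$. Since $\psi(\tau-u)\ge(1-u/\eta)^\beta\psi(\tau)$ for $0\le u\le\eta$, the integral is at least $\eta\psi(\tau)/(1+\beta)$. Also $e^{q\eta}-1\le2q\eta\le\eta/(1+\beta)$. So the bracket is at most $\Psi(\tau)-\psi(\tau)$. The inequality $(\tau+u)^\beta\le\tau^\beta+u^\beta$ gives $\Psi(\tau)\le\psi(\tau)/2+e^{-2\tau}$. Therefore

$$b(v,X(s+\tau))\le e^{-q|\tau|}\,b(v,X(s)),\qquad\tau\notin(0,\eta).\tag{11}$$

Furthermore,

$$b(v,v)=e^{2Hs+H\eta}\big[2\cosh H\eta-2\cosh\eta+e^\eta(1-\Psi(\eta))\big].$$

This bracket is positive, by (11) with $\tau=\eta$. As $\eta\to0$ it is asymptotic to a positive multiple of $\eta^{1+\beta}$. Hence $\|v\|\asymp(e^s\eta)^H$.

Take $s_0$ large. We can then choose $s_{n+1}=s_n+\eta_n$, $0<\eta_n\le1$, so that the points $x^n=X(s_n)$ have the prescribed step lengths. Then $e^{s_n}\eta_n\asymp\lambda_n^{1/H}$, and by monotonicity of the steps

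$$e^{s_n+1}\ge e^{s_{n+1}}\ge\sum_{j\le n}e^{s_j}\eta_j\ge(n+1)\lambda_n^{1/H}/C.$$

Thus $\eta_n\le C/(n+1)$. It follows that, for some $\varepsilon>0$ and all $n$,

$$(c^n,x^n)\asymp e^{2Hs_n}\eta_n/\lambda_n\asymp\lambda_n\eta_n^{-\beta},\qquad(c^n,x^n)\ge\varepsilon.$$

Put $f(x)=\max\{0,\ \varepsilon+\sup_n(c^n,x-x^n)\}$. Then $f(0)=0=f^*$. By (11),

$$(c^n,x^m-x^n)\le-\varepsilon\big(1-e^{-q|s_m-s_n|}\big).$$

Hence $f(x)=\varepsilon+(c^m,x-x^m)$ near $x^m$, and $f(x^m)=\varepsilon$ for every $m$. ∎

**Theorem 5.** *Let $A$ contain the rotation through $\theta$, and let $L,R>0$ and $N\ge1$. There are a convex $f$ with Lipschitz constant $L$ and $\operatorname{diam}\{f\le f(0)\}\le R$, and a selection $c(x)\in\partial f(x)$, with the following property. Every sequence with $x^0=0$ and $x^{n+1}\in\operatorname{span}\{Ac(x^0),\dots,Ac(x^n)\}$ satisfies*

$$\min_{n\le N}f(x^n)-f^*\ge C^{-1}LR\,N^{-(1/2-\theta/\pi)}.$$

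**Proof.** Write $(1-z)^{-\beta}=\sum m_jz^j$ and $(1-z)^{\beta-1}=\sum m_j'z^j$, with $m_j=0$ for $j<0$. For $|z|<1$ we have $|\arg(1-z)^{-\beta}|\le\theta$. Moreover,

$$\sum_{j,l=0}^Nm_{l-j}\xi_j\bar\xi_l=\lim_{r\uparrow1}\frac1{2\pi}\int_0^{2\pi}(1-re^{i\omega})^{-\beta}\Big|\sum_j\xi_je^{ij\omega}\Big|^2d\omega.$$

So Lemma 2 provides vectors $u_0,\dots,u_N$ with $b(u_j,u_l)=m_{l-j}$. Put $y=-\sum_lm'_{N-l}u_l$. The product of the two series is $(1-z)^{-1}$. Hence $b(u_j,y)=-1$ for all $j\le N$, and

$$b(y,y)=\sum_{l=0}^Nm_l'=\prod_{l=1}^N\Big(1+\frac{1-\beta}l\Big)\le(eN)^{1-\beta}.$$

Let $V_n=\operatorname{span}\{u_j:j<n\}$. Let $\Pi_n$ be the Galerkin projection onto $V_n$, defined by $b(v,\Pi_nx)=b(v,x)$ for $v\in V_n$. Coercivity gives $\|\Pi_n\|\le C$. The kernel of $\Pi_n$ is $(BV_n)^\perp$, so the subgradients of $x\mapsto\|\Pi_nx\|$ lie in $BV_n$. Put

$$\nu(x)=\max\{\|x\|,\|\Pi_1x\|,\dots,\|\Pi_Nx\|\},$$

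$$f(x)=\max\Big\{\max_{j\le N}b(u_j,x),\ \nu(x)-\nu(y)-1\Big\}.$$

Let $x\in V_n$, $n\le N$. For $j\ge n$ we have $b(u_j,x)=0$ and $\Pi_jx=x$. Hence $f(x)\ge0$, and the maximum defining $f(x)$ is attained on a term of index at most $n$. So $f$ has a subgradient $c(x)\in BV_{n+1}$; we select it using the least such $n$. By induction $x^n\in V_n$, and therefore $f(x^n)\ge0$ for $n\le N$.

On the other hand, $f(0)=0$ and $f(y)=-1$. The Lipschitz constant of $f$ is at most $C$, and $\{f\le0\}$ has diameter at most $2\nu(y)+2\le CN^{(1-\beta)/2}$. Rescaling $x$ and $f$ completes the proof. ∎

For the rotation all five theorems apply. In particular, *the steps $\lambda_n=(n+1)^{-p}$, $0<p\le1$, give $\liminf f(x^n)=f^*$ for every convex Lipschitz $f$ and every $x^0$ if and only if $p>2\theta/\pi$.* The customary choice $p=1/2$ fails from $\theta=45^\circ$ on. By Theorem 5, neither line search nor momentum improves the exponent in (8).

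The negative results also extend to general operators. Let $\theta_\infty$ be the infimum of the angle of $b$ over closed subspaces of finite codimension. Use the symmetric part of $b$ as scalar product. The tangent of the angle on a subspace is then the norm of the skew part of $b$ there. So $\theta_\infty>0$ exactly when $B-B^*$, or equivalently $A-A^*$, is not compact.

Let $\theta<\theta_\infty$. Choose successively orthonormal triples $u_j,v_j,w_j$ with $b(u_j,v_j)>\tan\theta$, all other pairs being $b$-orthogonal in both orders. This is possible because each new vector is subject to finitely many linear conditions. Turn $v_j$ towards $w_j$ until $b(u_j,v_j)=\tan\theta$. On the closed span of the $u_j,v_j$, set $iu_j=v_j$ and $[u_j,u_l]=\delta_{jl}/\cos\theta$. This shows that $A$ contains the rotation through $\theta$. By Theorem 3, *the convergence theorem of ⁽²⁾ fails for every $A$ with noncompact skew part.*

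We compare these statements with earlier work. One may regard $(A-I)c^n$ as an error in the subgradient, but the theory of persistent errors ⁽⁷⁾ then guarantees only an accuracy proportional to $\|A-I\|$. Differential inclusions ⁽⁸⁾ treat bounded trajectories in finite dimension and give no rate. Nonlinear transformations of the subgradient, such as the sign or the polar factor, can prevent convergence on convex problems in small dimension ⁽⁹⁻¹¹⁾. A coercive linear transformation behaves differently, as (8) shows.

Several of the tools are borrowed. Combining convexity inequalities by a kernel and testing the result in the frequency domain is the method of Zames and Falb ⁽¹²⁾, applied to optimization in ⁽¹³⁾. The convexity inequality for fractional derivatives is used for time-fractional gradient flows in ⁽¹⁴⁾. Here the order of the derivative is matched to the angle, and the kernel acts in logarithmic time. The curve in Theorem 4 is related to Kolmogorov's spirals ⁽¹⁵⁾. Theorem 5 is an oblique version of the classical resisting functional ⁽³˒⁴⁾.

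Three examples follow.

## 1. Systems of inequalities

Let $g=\sup_ig_i$, where the $g_i$ are convex with Lipschitz constant $L$ and $\inf g=-\rho<0$. Apply (1) to $g$, with $A$ of angle at most $\theta$, and stop when $g\le0$. Under (3) the process is finite.

If $\{g\le g(x^0)\}$ has diameter at most $R$, then by (8) a suitable constant step solves the system in

$$O\big((LR/\rho)^{2\pi/(\pi-2\theta)}\big)$$

iterations. For the rotation this exponent is exact, by Theorem 5. At $\theta=45^\circ$ the familiar square becomes a fourth power.

For the steps of Theorem 4, its proof gives the linear system $(c^n,x-x^n)\le-\varepsilon/2$, $n\ge0$. This system has a ball of solutions, yet the method that uses the most violated inequality never solves it.

## 2. Complex best approximation

Let

$$f(x)=\max_{t\in T}\Big|a(t)+\sum_{j=1}^mx_j\varphi_j(t)\Big|,\qquad x\in\mathbb C^m,$$

where $T$ is compact, the functions are continuous, and the $\varphi_j$ are linearly independent. A subgradient has components $\zeta\,\overline{\varphi_j(t_n)}$, where $t_n$ is a point of greatest deviation and $\zeta$ is the phase factor of the residual there.

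Suppose that the phase is determined with a systematic error $\theta<\pi/2$. The resulting method is (1) with $A=e^{\pm i\theta}I$, and Theorem 2a) applies. The rule (2) still gives a minimizing subsequence, and (8) holds with $C'$ independent of $m$.

## 3. An inexact solution of the Poisson equation

Let $E=\ell^2(\Omega)$, $\Omega\subset\mathbb Z^2$. Replace the solution of the five-point Dirichlet problem by one Gauss–Seidel sweep started from zero. Then

$$(Bu)_{jl}=4u_{jl}-u_{j-1,l}-u_{j,l-1}.$$

The numerical range of $B$ lies in the disc $|z-4|\le2$, so the angle is at most $\pi/6$. For convex Lipschitz functionals on $E$, Theorem 1 admits the steps $(n+1)^{-p}$ with $1/3<p\le1$. Under the hypotheses of Theorem 2 the error is $O(LRN^{-1/3})$, uniformly in $\Omega$.

For $\Omega=\mathbb Z^2$, the symbol $4-e^{-i\omega_1}-e^{-i\omega_2}$ has argument $\pi/6$ at $\omega_1=\omega_2=\pi/3$. Hence $\theta_\infty=\pi/6$. In the worst case over $f$, therefore, no $p<1/3$ is admissible and the exponent $1/3$ cannot be increased. A Jacobi sweep is symmetric and retains the exponent $1/2$.

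The positive results above concern the best iterate, and they do not include the projection onto a second constraint set that is allowed in ⁽²⁾. The lower bounds need a noncompact skew part. When $A-A^*$ is compact, in particular in a fixed finite dimension, (8) remains valid, but the exact rate is not determined here.

## REFERENCES

1. N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, 1985.
2. B. T. Polyak, One general method for solving extremal problems, Dokl. Akad. Nauk SSSR, 174, No. 1 (1967).
3. A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
4. Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
5. K. C. Kiwiel, Math. Program., 90 (2001).
6. A. Zoll, B. Grimmer, arXiv:2607.19240 (2026).
7. A. Nedić, D. P. Bertsekas, Math. Program., 125 (2010).
8. M. Benaïm, J. Hofbauer, S. Sorin, SIAM J. Control Optim., 44 (2005).
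9. S. P. Karimireddy, Q. Rebjock, S. U. Stich, M. Jaggi, Proc. ICML, PMLR 97 (2019).
10. T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, R. M. Gower, arXiv:2605.08980 (2026).
11. L. Lai, T. Lin, J. Zhang, arXiv:2609.13677 (2026).
12. G. Zames, P. L. Falb, SIAM J. Control, 6 (1968).
13. L. Lessard, B. Recht, A. Packard, SIAM J. Optim., 26 (2016).
14. L. Li, J.-G. Liu, SIAM J. Numer. Anal., 57 (2019).
15. A. N. Kolmogorov, Dokl. Akad. Nauk SSSR, 26 (1940).
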